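# Thompson Sampling for Stochastic Control: Bounded Regret Whenever Any Policy Has It

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies Thompson sampling, with a fresh posterior draw at every stage, in average reward control problems with finitely many controls and general state and parameter spaces. No control is assumed to be informative. The main result is a complete class theorem: given any admissible policy, there is a prior under which Thompson sampling has average per period regret $O(T^{-1})$ at every parameter where the given policy does and the optimal controls are separated by a gap. For finite state spaces, we deduce an explicit necessary and sufficient condition for this rate.

**Index Terms**—Thompson sampling, adaptive control, bounded regret, complete class theorem, closed-loop identifiability.

## I. INTRODUCTION

This paper asks when Thompson sampling [1] learns to control an unknown system at a finite total cost. The policy considered draws a parameter from the posterior at every stage and applies the control that is optimal for the draw [2]. Kim [3] proved that its average regret is $O(T^{-1})$ if the state, control and parameter spaces are finite and every state–control pair distinguishes every two parameters. He raised two questions: whether informativeness can be relaxed without losing generality of the model [3, Remark 7], and what survives on general spaces [3, Section VII].

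We answer the first question, and the second for state and parameter spaces. Under regularity conditions, informativeness can be replaced by the weakest possible hypothesis, that *some* policy attains the rate. That policy may run deliberate experiments with controls that Thompson sampling never applies. Nevertheless, a single prior, independent of the horizon, gives Thompson sampling bounded cumulative regret at the same parameters (Theorem 7).

Earlier results on this rate give sufficient conditions. Gimelfarb and Kim [4] allow uninformative controls in finite models that have an informative state and satisfy a comparison condition on the visits to it. Banjević and Kim [5] bound posterior error and regret on general spaces under hypotheses on the statistical model. Gopalan and Mannor [6] obtain logarithmic high-probability bounds for a version that resamples once per recurrence cycle. The closest result in form is due to Sellke and Valiant [7], who proved a conjecture of Guha and Munagala [8]: in Bayesian bandits with independent arms, Thompson sampling makes at most twice as many mistakes as any policy. We allow arbitrary dependence and controlled dynamics, where no polynomial comparison is possible (Example 13).

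This paper also adds to the literature on the limits of adaptive control. Borkar and Varaiya [9] identified the obstacle posed by parameters that look alike in closed loop. The resulting logarithmic lower bounds were developed in [10], [11], [12]. In structured bandits, bounded regret was obtained for Thompson sampling with a known optimal mean and gap bound by Bubeck and Liu [13], and for optimistic policies by Lattimore and Munos [14]. Corollary 8 shows that closed-loop ambiguity is the only obstacle for Thompson sampling, even on a continuum of parameters with no separation between policy regions.

Our main tool is a construction that edits a trajectory of the given policy into one that Thompson sampling could have produced. Three other ingredients are adapted from earlier work. The factor two between posterior sampling and majority prediction is classical [15]. The passage from Bayes bounds to pointwise bounds follows the idea of a least favorable prior [16] and the proof of Fan's minimax inequality [17]; see [18] for a related use of beliefs redesigned at every stage. The policy in Corollary 8 uses tests of power one [19] on compact pieces, in the spirit of [20].

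## II. PROBLEM SETTING

The state space $\mathcal X$ and parameter space $\mathcal P$ are Borel subsets of Polish spaces, and the control space $\mathcal U$ is finite. The initial state $x_0$ is fixed. When control $U_t$ is applied in state $X_t$, the outcome $Y_t=(R_t,X_{t+1})$ consists of a real reward and the next state. It has a positive density $p_\theta(\cdot\mid X_t,U_t)$ with respect to a probability kernel $\lambda(\cdot\mid X_t,U_t)$. Mean rewards $r_\theta(x,u)$ lie in $[0,1]$. All model data are jointly measurable.

An admissible policy $\sigma$ selects $U_t$, possibly at random, from the history $H_t=(X_0,U_0,Y_0,\dots,U_{t-1},Y_{t-1})$. We write $\upsilon$ for the policy that selects controls uniformly at random.

**Assumption 1:** There are a measurable function $\omega\ge0$ and a constant $L\ge1$ such that, for all $\theta,\gamma,x,u,y$,
$$
\left|\log\frac{p_\theta(y\mid x,u)}{p_\gamma(y\mid x,u)}\right|\le\omega(x,u,y),\qquad
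\int\omega(x,u,y)\,p_\theta(y\mid x,u)\,\lambda(dy\mid x,u)\le L .
$$

### The Omniscient Benchmark

For each $\theta$, fix a stationary deterministic policy $\mu_\theta$ that maximizes the long-run average reward, with $\mu_\theta(x)$ measurable in $(\theta,x)$. Let $Q_\theta$ be its transition kernel under $\theta$.

**Assumption 2:** There is an integer $m\ge1$ such that $|Q_\theta^m(x,B)-Q_\theta^m(x',B)|\le 1/2$ for all $\theta,x,x'$ and Borel $B$.

**Remark 3:** Assumption 1 bounds the information in one transition from *above*. It allows Gaussian rewards with known variance, and transitions that are impossible under all parameters. Assumption 2 concerns only the optimal policy. Both hold in the setting of [3] when the transition laws have common supports, a property used there to bound the log-likelihood increments.

### Average Regret and Deviations

Define the average per period regret and the expected number of *deviations* by
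$$
AR(T,\sigma,\theta)=\frac1T\left(\mathbb E_\theta^{\mu_\theta}\sum_{t<T}R_t-\mathbb E_\theta^{\sigma}\sum_{t<T}R_t\right),\qquad
N(\sigma,\theta)=\mathbb E_\theta^\sigma\sum_{t\ge0}\mathbf 1\{U_t\ne\mu_\theta(X_t)\}.
$$

Put $\bar r_\theta(x)=r_\theta(x,\mu_\theta(x))$. By Assumption 2, the oscillation of $Q_\theta^t\bar r_\theta$ is at most $2^{-\lfloor t/m\rfloor}$. These functions therefore converge to a constant $g_\theta$, and $h_\theta=\sum_{t\ge0}(Q_\theta^t\bar r_\theta-g_\theta)$ has oscillation at most $2m$. Let
$$
\Delta_\theta(x,u)=g_\theta+h_\theta(x)-r_\theta(x,u)-\mathbb E_\theta[h_\theta(X_1)\mid X_0=x,U_0=u].
$$
Then $\Delta_\theta(x,\mu_\theta(x))=0$ and $|\Delta_\theta|\le2m+1$.

We call $\theta$ *strict* if $\inf\{\Delta_\theta(x,u):x\in\mathcal X,\ u\ne\mu_\theta(x)\}>0$. For finite $\mathcal X$, this says that $\mu_\theta$ is the unique maximizer in the optimality equation.

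**Proposition 4:** Under Assumption 2, $T\,|AR(T,\sigma,\theta)|\le(2m+1)N(\sigma,\theta)+2m$. Conversely, if $\theta$ is strict and $AR(T,\sigma,\theta)=O(T^{-1})$, then $N(\sigma,\theta)<\infty$.

*Proof:* Telescoping gives
$$
T\cdot AR(T,\sigma,\theta)=\mathbb E_\theta^\sigma\sum_{t<T}\Delta_\theta(X_t,U_t)+\mathbb E_\theta^\sigma h_\theta(X_T)-\mathbb E_\theta^{\mu_\theta}h_\theta(X_T),
$$
and both claims follow. ∎

## III. THOMPSON SAMPLING AND MAIN RESULT

For a prior $\pi$ on $\mathcal P$, the posterior at stage $t$ is
$$
\pi_t(d\theta)\propto\pi(d\theta)\prod_{s<t}p_\theta(Y_s\mid X_s,U_s). \tag{1}
$$

**Thompson Sampling $\tau_\pi$:**

*Step 1.* Compute $\pi_t$ from (1).

*Step 2.* Draw $\theta_t$ from $\pi_t$.

*Step 3.* Set $U_t=\mu_{\theta_t}(X_t)$.

*Step 4.* Record $Y_t$ and repeat at stage $t+1$.

Our key estimate compares this policy with an arbitrary one, under an arbitrary prior.

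**Lemma 5:** Suppose Assumptions 1 and 2 hold. There is a constant $C$, depending only on $L$, $m$ and $|\mathcal U|$, with the following property. Put $\Psi(z)=\exp(e^{C(1+z)})$ and $\Psi(\infty)=\infty$. Then, for every prior $\pi$ and admissible policy $\sigma$,
$$
\int N(\tau_\pi,\theta)\,\pi(d\theta)\le\int\Psi\big(N(\sigma,\theta)\big)\,\pi(d\theta). \tag{2}
$$

The proof is in Section IV. To reach every parameter, including those in a null set of the prior, we need some continuity.

**Assumption 6:** The space $\mathcal P$ is a union of compact sets $\mathcal P_1,\mathcal P_2,\dots$ such that, whenever $\theta_k\to\theta$ within one $\mathcal P_n$, we have for every $t$
$$
p_{\theta_k}(Y_t\mid X_t,U_t)\to p_\theta(Y_t\mid X_t,U_t),\qquad \mu_{\theta_k}(X_t)\to\mu_\theta(X_t)
$$
in probability under $\upsilon$.

It does not matter which parameter generates the data here, since the laws of a finite history are mutually absolutely continuous. Assumption 6 holds for every countable $\mathcal P$. It also holds if $\mathcal X$ is finite, $p_\theta$ is continuous in $\theta$, and each region $\{\theta:\mu_\theta=\mu\}$ is a countable union of compact sets. Different regions may touch.

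**Theorem 7 (Main Result):** Suppose Assumptions 1, 2 and 6 hold. For every admissible policy $\sigma$ there is a prior $\pi$ such that
$$
N(\tau_\pi,\theta)\le\Psi\big(N(\sigma,\theta)\big)+n-1\qquad\text{for all } n\ge1,\ \theta\in\mathcal P_n. \tag{3}
$$
In particular, at every strict $\theta\in\mathcal P$,
$$
AR(T,\sigma,\theta)=O(T^{-1})\quad\Longrightarrow\quad AR(T,\tau_\pi,\theta)=O(T^{-1}).
$$

When $\mathcal X$ is finite, let $\mathcal C_\theta$ denote the unique recurrent class of $Q_\theta$.

**Corollary 8:** Suppose Assumptions 1, 2 and 6 hold and $\mathcal X$ is finite. The following are equivalent.

(i) Some admissible $\sigma$ has $N(\sigma,\theta)<\infty$ for all $\theta$.

(ii) Some prior $\pi$ has $N(\tau_\pi,\theta)<\infty$ for all $\theta$.

(iii) Whenever $\theta$ and $\gamma$ give the same outcome law at $(x,\mu_\theta(x))$ for every $x\in\mathcal C_\theta$, we have $\mu_\gamma=\mu_\theta$ on $\mathcal C_\theta$.

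Thus (iii) is sufficient for Thompson sampling, with a suitable prior, to have average regret $O(T^{-1})$ everywhere. If all parameters are strict, (iii) is necessary for any policy to do so.

**Remark 9:** Suppose $N(\sigma,\cdot)$ is finite everywhere. Lemma 5 then supplies explicit priors. For any probability measure $\nu$ on $\mathcal P$, the prior $\pi(d\theta)\propto\nu(d\theta)/\Psi(N(\sigma,\theta))$ gives bounded regret at $\nu$-almost every $\theta$, without Assumption 6. If $\mathcal P$ is finite, *every* prior with full support gives bounded regret at all $\theta$. The informativeness assumption of [3] implies (iii), as does an informative recurrent state of the kind used in [4].

## IV. PROOF OF LEMMA 5

Fix $\sigma$ and put $\rho(\theta)=N(\sigma,\theta)$. For a belief $\pi$, that is, a probability measure on $\mathcal P$, let
$$
a(\pi,x,u)=\pi\{\theta:\mu_\theta(x)=u\},\qquad p_\pi=\int p_\theta\,\pi(d\theta).
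$$
Write $\pi^{x,u,y}$ for the update of $\pi$ by the transition $(x,u,y)$, and $y^+$ for the state component of $y$. Let $\mathbb P^\tau_{\pi,x}$ be the joint law of $\Theta\sim\pi$ and the trajectory of $\tau_\pi$ started at $x$. Define $\mathbb P^\upsilon_{\pi,x}$ similarly.

Put $a_t=a(\pi_t,X_t,U_t)$. When $\Theta\sim\pi$, every admissible policy satisfies
$$
\mathbb P\big(U_t=\mu_\Theta(X_t)\mid H_t,U_t\big)=a_t. \tag{4}
$$
A stage of Thompson sampling is a *minority draw* if $a_t\le1/2$. Unlike deviations, minority draws are observable. Let $M$ be their total number.

We call $\omega(x,u,y)$ the *weight* of a transition. A trajectory of $m$ transitions is *tame* if its total weight is at most $8mL$.

### A. Imitating the Benchmark for $m$ Stages

**Lemma 10:** Let $\pi,\pi'$ be beliefs with $\pi'\le\Gamma\pi$, and put $K(B)=\mathbb P^\tau_{\pi,x}(\text{tame},\,X_m\in B)$. For every Borel $B$ and $\varepsilon\in(0,1)$,
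$$
\int Q_\theta^m(x,B)\,\pi'(d\theta)\le\frac18+\Gamma\big(m|\mathcal U|^m\varepsilon+\varepsilon^{-m}K(B)\big).
$$

*Proof:* Let $\mathbb Q$ be the joint law of $\Theta\sim\pi$ and $m$ stages of $\mu_\Theta$ from $x$. Under each $\theta$, Markov's inequality shows that a trajectory is tame with probability at least $7/8$. The left side is therefore at most $1/8+\Gamma\,\mathbb Q(\text{tame},X_m\in B)$.

With respect to $\mathbb P^\upsilon_{\pi,x}$, the laws $\mathbb Q$ and $\mathbb P^\tau_{\pi,x}$ have densities
$$
|\mathcal U|^m\prod_{t<m}\mathbf 1\{U_t=\mu_\Theta(X_t)\}\qquad\text{and}\qquad|\mathcal U|^m\prod_{t<m}a_t .
$$
On the event that all $a_t\ge\varepsilon$, the first density is at most $\varepsilon^{-m}$ times the second. For each $t<m$, equation (4) gives
$$
\mathbb Q(a_t<\varepsilon)\le|\mathcal U|^m\,\mathbb E^\upsilon_{\pi,x}[a_t\mathbf 1\{a_t<\varepsilon\}]\le|\mathcal U|^m\varepsilon .
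$$
A union bound completes the proof. ∎

### B. Shadowing an Arbitrary Policy

**Lemma 11:** There is $C_0=C_0(L,m,|\mathcal U|)$ such that, for every integer $\ell\ge1$, every belief $\pi$ with $\int\rho\,d\pi\le\ell$, and every state $x$,
$$
\mathbb E^\tau_{\pi,x}[2^{-M}]\ge\exp(-e^{C_0\ell}).
$$

We will run $\sigma$ and build a second, *shadow* trajectory beside it. The shadow copies $\sigma$ while $\sigma$ uses controls that are probably optimal. When $\sigma$ experiments, the shadow waits and then rejoins it along a short path available to Thompson sampling.

*Proof:* Set
$$
j=128\ell,\quad \Gamma=e^{9jmL},\quad \varepsilon=\frac1{16\Gamma m|\mathcal U|^m},\quad \eta=\frac{\varepsilon^m}{16\Gamma},\quad \beta=\frac{\eta}{2^{m+1}} .
$$

*Step 1: two inequalities.* Let $M_t$ count the minority draws in the first $t$ stages. For a belief $\nu$ and state $z$, put $W_t(\nu,z)=\mathbb E^\tau_{\nu,z}[2^{-M_t}]$, with $W_t=1$ for $t\le0$. Under this law the pair of posterior and state is a Markov process. Hence, for every $u$ and every integer $t$,
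$$
W_t(\nu,z)\ge a(\nu,z,u)^2\int W_{t-1}(\nu^{z,u,y},y^+)\,p_\nu(y\mid z,u)\,\lambda(dy\mid z,u), \tag{5}
$$
$$
W_t(\nu,z)\ge2^{-m}\,\mathbb E^\tau_{\nu,z}\big[W_{t-m}(\pi_m,X_m)\big]. \tag{6}
$$
For (5), retain only the event $U_0=u$ and use $2^{-\mathbf 1\{a\le1/2\}}\ge a$. For (6), note that $m$ stages contain at most $m$ minority draws.

*Step 2: the construction.* Draw $\Theta\sim\pi$ and run $\sigma$ from its own initial state $x_0$. For the rest of this proof, $X_t,U_t,Y_t,\pi_t,a_t$ refer to that run. With $c_t=1-a_t$, equation (4) gives
$$
\mathbb E\sum_{t\ge0}c_t=\int\rho\,d\pi\le\ell. \tag{7}
$$

The construction proceeds in rounds $n=0,1,\dots$. At the start of round $n$, the run of $\sigma$ is at stage $t_n$. The shadow has $s_n$ transitions, ends at $\hat x_n$, and has posterior $\hat\pi_n$, computed from $\pi$ and its own transitions. Initially $t_0=s_0=0$, $\hat x_0=x$ and $\hat\pi_0=\pi$. Let $\mathcal F_n$ contain both trajectories up to the start of round $n$, including $U_{t_n}$. There are two kinds of rounds.

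*Copy round.* If $\hat x_n=X_{t_n}$ and $c_{t_n}\le1/2$, advance $\sigma$ by one stage and append the same transition to the shadow.

*Bridge round.* Otherwise, advance $\sigma$ by $m$ stages. Let $K'$ be the conditional law of $X_{t_n+m}$ given $\mathcal F_n$, and let $K$ be the measure of Lemma 10 for $(\hat\pi_n,\hat x_n)$. With densities $k,k'$ relative to $K+K'$, put $B=\{k<\eta k'\}$. Then
$$
K(B)\le\eta,\qquad K'\le K/\eta\ \text{ on } B^c. \tag{8}
$$

- If $X_{t_n+m}\in B$, the round *fails* and the shadow is unchanged.
- Otherwise it *succeeds*. Draw an $m$-stage trajectory from $\mathbb P^\tau_{\hat\pi_n,\hat x_n}$, conditioned to be tame and to end at $X_{t_n+m}$, and append it to the shadow.

The conditional law is defined for $K$-almost every endpoint, which suffices by (8). Jointly measurable versions of these densities and conditional laws exist on standard Borel spaces [21, Ch. 1].

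The shadow uses only the observed run and independent randomization. Consequently, the conditional law of $\Theta$ given $\mathcal F_n$ is still $\pi_{t_n}$.

*Step 3: a supermartingale.* Put $G_0=1$. In a bridge round, let $G_{n+1}=\beta G_n$. In a copy round, let
$$
G_{n+1}=G_n\,\hat a_n^2\,\frac{p_{\hat\pi_n}(Y_{t_n}\mid X_{t_n},U_{t_n})}{p_{\pi_{t_n}}(Y_{t_n}\mid X_{t_n},U_{t_n})},\qquad \hat a_n=a(\hat\pi_n,\hat x_n,U_{t_n}). \tag{9}
$$
Fix $T$. We claim that $Z_n=G_nW_{T-s_n}(\hat\pi_n,\hat x_n)$ is a supermartingale.

In a copy round, the conditional density of $Y_{t_n}$ is the denominator in (9), so the claim is (5). In a bridge round, (8) shows that the conditional law of the appended trajectory, restricted to success, is at most $\eta^{-1}\mathbb P^\tau_{\hat\pi_n,\hat x_n}$. On failure the shadow does not change. By (6),
$$
\mathbb E[Z_{n+1}\mid\mathcal F_n]\le\beta(1+2^m/\eta)Z_n\le Z_n .
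$$
This proves the claim, and hence
$$
W_T(\pi,x)\ge\mathbb E Z_{T+j}. \tag{10}
$$

*Step 4: there are few bridge rounds.* Say that a round is *within budget* if at most $j$ bridge rounds precede it and the transitions of $\sigma$ in those rounds have total weight at most $jmL$. Once the budget is exceeded, it remains exceeded.

Copied transitions contribute the same likelihood factors to both posteriors. In a round within budget, the remaining transitions of the two trajectories have total weight at most $jmL+8jmL$. Assumption 1 therefore gives
$$
\hat\pi_n=f\,\pi_{t_n},\qquad\text{where } 0<f(\theta)\le\Gamma f(\gamma)\ \text{ for all }\theta,\gamma. \tag{11}
$$
In particular, $\Gamma^{-1}\le f\le\Gamma$.

Consider a bridge round within budget. Let $e_n$ be the conditional probability, given $\mathcal F_n$, that $\sigma$ deviates during this round. Given also $\Theta=\theta$, the law of the run restricted to the event of no deviation is dominated by the law under $\mu_\theta$. Using Assumption 2, then Lemma 10 with (8) and (11), we bound the failure probability by
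$$
\begin{aligned}
K'(B)&\le e_n+\int Q_\theta^m(X_{t_n},B)\,\pi_{t_n}(d\theta)\\
&\le e_n+\frac12+\int Q_\theta^m(\hat x_n,B)\,\pi_{t_n}(d\theta)\\
&\le e_n+\frac12+\frac18+\Gamma\big(m|\mathcal U|^m\varepsilon+\varepsilon^{-m}\eta\big)=e_n+\frac34 .
\end{aligned}
$$

Let $J\le j+1$ count the bridge rounds within budget. The two states agree after a copy round or a success. Thus every bridge round is round $0$, starts with $c_{t_n}>1/2$, or immediately follows a failure. By (7), the expected number of stages with $c_t>1/2$ is at most $2\ell$. The rounds occupy disjoint stages, so the expected sum of the $e_n$ is at most $\ell$. It follows that
$$
\mathbb EJ\le1+2\ell+\ell+\tfrac34\,\mathbb EJ,\qquad\text{so}\qquad\mathbb EJ\le16\ell=j/8 .
$$
The expected total weight of the transitions of $\sigma$ in these rounds is at most $mL\,\mathbb EJ\le jmL/8$. Two applications of Markov's inequality show that the budget is ever exceeded with probability at most $1/4$. Together with (7), this shows that the event
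$$
E=\Big\{\text{every round is within budget, and }\sum_tc_t\le4\ell\Big\}
$$
has probability at least $1/2$.

*Step 5: conclusion.* On $E$, the first $T+j$ rounds contain at least $T$ copy rounds. Hence $s_{T+j}\ge T$ and $Z_{T+j}=G_{T+j}$. We bound the factors of $G_{T+j}$ on $E$.

The bridge rounds contribute at least $\beta^j$. In a copy round, (11) gives
$$
\frac1{\hat a_n}\le1+\Gamma\frac{c_{t_n}}{1-c_{t_n}}\le e^{2\Gamma c_{t_n}},
$$
so the factors $\hat a_n^2$ have product at least $e^{-16\Gamma\ell}$.

Finally, consider a stretch of consecutive copy rounds starting at round $n$, and let $\mathcal L(\theta)$ be its likelihood. The density ratios in (9) telescope to $\int\mathcal L\,d\hat\pi_n/\int\mathcal L\,d\pi_{t_n}$, which is at least $\Gamma^{-1}$ by (11). There are at most $j+1$ maximal stretches. Thus (10) yields
$$
W_T(\pi,x)\ge\tfrac12\,\beta^j\,\Gamma^{-(j+1)}e^{-16\Gamma\ell}\ge\exp(-e^{C_0\ell})
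$$
for a suitable $C_0(L,m,|\mathcal U|)$. Let $T\to\infty$. ∎

### C. Completion of the Proof

We may assume that $D=\int\Psi(\rho)\,d\pi$ is finite, where $C$ is the constant chosen below. Work under $\mathbb P^\tau_{\pi,x_0}$. Writing $a(u)=a(\pi_t,X_t,u)$, the conditional probability of a deviation at stage $t$ is
$$
\sum_ua(u)(1-a(u))\le2\sum_{u:\,a(u)\le1/2}a(u).
$$
The left side of (2) is therefore at most $2\,\mathbb EM$.

Put $\rho_t=\int\rho\,d\pi_t$, which is finite almost surely. For $\ell\ge1$, let $M^{(\ell)}$ count the minority draws at stages with $\rho_t\in[\ell-1,\ell)$. Set
$$
w_\ell=\exp(-e^{C_0\ell}),\qquad k_\ell=\lceil\log_2(2/w_\ell)\rceil .
$$
At a stopping time with $\rho_t<\ell$, Lemma 11 applies to the current posterior and state. Since $2^{-k_\ell}\le w_\ell/2$, the conditional probability that fewer than $k_\ell$ minority draws remain is at least $w_\ell/2$.

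Let $S_1$ be the first stage with $\rho_t\in[\ell-1,\ell)$. Let $S_{i+1}$ be the first such stage $t$ for which stages $S_i,\dots,t-1$ contain at least $k_\ell$ minority draws. Then
$$
\mathbb P(S_{i+1}<\infty)\le(1-w_\ell/2)\,\mathbb P(S_i<\infty),\qquad M^{(\ell)}\le k_\ell\,\#\{i:S_i<\infty\}.
$$
The process $\int\Psi(\rho)\,d\pi_t$ is a nonnegative martingale with mean $D$. By Jensen's inequality it dominates $\Psi(\rho_t)$. Doob's maximal inequality gives $\mathbb P(S_1<\infty)\le D/\Psi(\ell-1)$. Therefore
$$
2\,\mathbb EM=2\sum_{\ell\ge1}\mathbb EM^{(\ell)}\le D\sum_{\ell\ge1}\frac{4k_\ell}{w_\ell}\exp(-e^{C\ell}).
$$
The last sum is at most $1$ when $C$ is large enough in terms of $C_0$. This proves (2). ∎

## V. PROOF OF MAIN RESULT: THEOREM 7

Let $\tilde{\mathcal P}$ be the topological disjoint union of the sets $\mathcal P_n$, and put $v=n$ on its $n$th piece. A prior on $\tilde{\mathcal P}$ projects to a prior on $\mathcal P$ with the same Thompson sampling policy. We may therefore work with priors on $\tilde{\mathcal P}$, under the topology of weak convergence.

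We first show that $\pi\mapsto N(\tau_\pi,\theta)$ is lower semicontinuous for fixed $\theta$. Define
$$
F_t(\gamma)=\prod_{s<t}e^{-\omega(X_s,U_s,Y_s)}\frac{p_\gamma(Y_s\mid X_s,U_s)}{p_\theta(Y_s\mid X_s,U_s)},\qquad
F_t'(\gamma)=F_t(\gamma)\mathbf 1\{\mu_\gamma(X_t)=U_t\}.
$$
By Assumption 1, $0<F_t\le1$. By Assumption 6, both $F_t$ and $F_t'$ are bounded continuous maps from $\tilde{\mathcal P}$ to $L^2(\mathbb P_\theta^\upsilon)$. If $\pi^k\to\pi$ weakly, then for either map $F$,
$$
\Big\|\int F\,d(\pi^k-\pi)\Big\|^2=\iint\langle F(\gamma),F(\gamma')\rangle\,(\pi^k-\pi)(d\gamma)\,(\pi^k-\pi)(d\gamma')\to0,
$$
because products of weakly convergent probability measures converge weakly. Thus $a_t=\int F_t'\,d\pi/\int F_t\,d\pi$ is continuous in probability as a function of $\pi$. The expected number of deviations before stage $T$ equals
$$
\mathbb E_\theta^\upsilon\Big[\prod_{t<T}\big(|\mathcal U|a_t\big)\sum_{t<T}\mathbf 1\{U_t\ne\mu_\theta(X_t)\}\Big],
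$$
which is continuous in $\pi$ by bounded convergence. Its supremum over $T$ is $N(\tau_\pi,\theta)$, which is therefore lower semicontinuous.

For each $\theta\in\tilde{\mathcal P}$ with $\rho(\theta)=N(\sigma,\theta)<\infty$, set
$$
A_\theta=\Big\{\pi:\ N(\tau_\pi,\theta)+\int v\,d\pi\le\Psi(\rho(\theta))+v(\theta)\Big\}.
$$
If there is no such $\theta$, then (3) is trivial. Each $A_\theta$ is closed. It is also tight, since $\int v\,d\pi$ is bounded on it and the sets $\{v\le n\}$ are compact. By Prokhorov's theorem, $A_\theta$ is compact.

Let $\pi$ have finite support in $\{\rho<\infty\}$. By Lemma 5, the inequality defining $A_\theta$ holds on average over $\theta\sim\pi$. Hence $\pi\in A_\theta$ for some $\theta$ in the support of $\pi$.

We now use the Knaster–Kuratowski–Mazurkiewicz lemma (see [17]). It states that closed subsets of a simplex, one for each vertex, have a common point if every face is covered by the sets of its vertices. By the preceding paragraph, it applies to the simplex of priors on any finite subset of $\{\rho<\infty\}$. Every finite collection of the sets $A_\theta$ therefore has a common point. By compactness, some $\pi$ belongs to all of them.

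Since $\int v\,d\pi\ge1$, this prior satisfies (3). The assertion about average regret follows from Proposition 4. ∎

### Proof of Corollary 8

Theorem 7 shows that (i) and (ii) are equivalent.

*(i) implies (iii).* Let $\theta,\gamma$ satisfy the premise of (iii). Under $\theta$, the policy $\sigma$ eventually follows $\mu_\theta$ almost surely. So for some $t_0$ the following event has positive probability: from stage $t_0$ on, the state lies in $\mathcal C_\theta$, the controls follow $\mu_\theta$, and every state of $\mathcal C_\theta$ is visited infinitely often.

Given $H_{t_0}$, this event has the same probability under $\theta$ and $\gamma$. The two laws of $H_{t_0}$ are equivalent, so it has positive probability under $\gamma$. Then $N(\sigma,\gamma)<\infty$ forces $\mu_\gamma=\mu_\theta$ on $\mathcal C_\theta$.

*(iii) implies (i).* Discard the states that cannot be reached from $x_0$. By Assumption 6 and Scheffé's lemma, the outcome laws are continuous in total variation on each $\mathcal P_n$, and $\mu_\theta$ is locally constant there. After splitting and renumbering the pieces, we may assume that they are nonempty and that $\mu_\theta=\mu^n$ on $\mathcal P_n$. The possible transitions do not depend on the parameter, so $\mu^n$ has the same unique recurrent class $\mathcal C^n$ under every parameter.

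Embed the outcome space in $\mathbb R$ by a Borel injection, and compare outcome laws in Kolmogorov distance. The empirical law of $s$ independent outcomes is farther than $z$ from their law with probability at most $2e^{-2sz^2}$ [22]. Choose $b$ with $\sum_{s\ge1}2|\mathcal X|e^{-2b^2\sqrt s}\le1/2$.

A *trial of $\mathcal P_i$* applies $\mu^i$ and performs tests $s=1,2,\dots$. Test $s$ records the next $s$ outcomes at each state of $\mathcal C^i$. It is passed if some member of $\mathcal P_i$ is within $bs^{-1/4}$ of all these empirical laws. The trial ends at the first failed test. Under $\theta\in\mathcal P_i$, it lasts forever with probability at least $1/2$.

We claim that the expected number of deviations in this trial has a finite bound $d(i,n)$, uniform over $\theta\in\mathcal P_n$ and the starting state. By compactness, the expected hitting times of states in $\mathcal C^i$ under $\mu^i$ are bounded on $\mathcal P_n$. There are two cases.

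- If $\mu^n=\mu^i$ on $\mathcal C^i$, deviations occur only before $\mathcal C^i$ is entered.
- Otherwise, by (iii) and compactness, the outcome laws of $\mathcal P_i$ and $\mathcal P_n$ on $\{(x,\mu^i(x)):x\in\mathcal C^i\}$ are a positive distance apart. For all $s$ beyond a threshold depending on $(i,n)$, test $s$ is then passed with conditional probability at most $1/2$. Its expected duration is $O(s)$, so the expected length of the trial is bounded.

This proves the claim.

Let $n(k)$ be the largest $n\le k$ with $\max_{i,n'\le n}d(i,n')\le k$, or $1$ if there is none. Then $n(k)\to\infty$. Let $\sigma$ run trials in succession, the $k$th being a trial of $\mathcal P_{i(k)}$, where
$$
i(k)=\min\{n(k),\,1+\max\{q:2^q\text{ divides }k\}\}.
$$
Fix $\theta\in\mathcal P_n$. For large $k$, the index $n$ occurs in every $2^n$ consecutive trials. The probability that trial $k$ starts therefore decays geometrically. For large $k$, its conditional expected number of deviations is at most $k$. Hence $N(\sigma,\theta)<\infty$. ∎

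## VI. EXAMPLES

The following examples show the limits of Theorem 7. Each has one state, and rewards are Bernoulli unless stated otherwise.

**Example 12 (The prior matters):** Let $\mathcal P=[1/4,3/4]$. Control 1 has mean $\theta$. Control 2 has mean $\theta+1/8$ if $\theta>1/2$, and $\theta-1/8$ otherwise. All parameters are strict and each control identifies $\theta$. Assumption 6 holds with the pieces $[1/4,1/2]$ and $[1/2+1/(4n),3/4]$, $n\ge1$. Corollary 8 gives a prior with bounded regret everywhere.

The uniform prior fails at $\theta=1/2$. Consider the event that control 2 is used finitely often. On this event its likelihood factor is eventually a fixed function bounded away from zero. The successes and failures of control 1 are equal in number infinitely often, and at those stages its likelihood is symmetric about $1/2$. The probability of selecting control 2 is then bounded below. By the conditional Borel–Cantelli lemma, the event has probability zero.

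**Example 13 ($\Psi$ must grow at least exponentially):** Let $0<\delta\le1/8$, and take two parameters with mean vectors
$$
(\tfrac12+\delta,\ \tfrac12-\delta,\ \tfrac18),\qquad(\tfrac12-\delta,\ \tfrac12+\delta,\ \tfrac14).
$$
The constants $L,m,|\mathcal U|$ can be chosen independently of $\delta$.

Let $\sigma$ apply control 3 for $k$ stages and afterwards follow the maximum likelihood parameter. Its error probability at stage $k+t$ is at most the expected square root of the likelihood ratio. This equals $\kappa^k(1-4\delta^2)^{t/2}$ for an absolute constant $\kappa<1$. A suitable $k$ gives $N(\sigma,\theta)=O(\log(1/\delta))$ at both parameters.

Thompson sampling never applies control 3, and each other observation carries relative entropy at most $11\delta^2$. By Pinsker's inequality, its two error probabilities sum to at least $1/2$ at every stage $t\le1/(22\delta^2)$. Hence $\max_\theta N(\tau_\pi,\theta)\ge1/(88\delta^2)$ for every prior.

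**Example 14 (Strictness cannot be dropped):** Take three parameters with mean vectors
$$
\theta=(\tfrac12,\tfrac12,\tfrac14),\qquad\gamma_1=(\tfrac12,\tfrac14,\tfrac34),\qquad\gamma_2=(\tfrac14,\tfrac12,\tfrac34).
$$
Corollary 8, applied to the two-stage controls $(1,2)$ and $(3,3)$, gives a policy with bounded regret at all three. By symmetry, suppose $\mu_\theta=1$. Thompson sampling then never uses control 2. The problem with controls 1 and 3 has only strict parameters and violates (iii) at $(\theta,\gamma_1)$. So no prior gives bounded regret everywhere.

**Example 15 (Perfectly revealing controls must be excluded):** Take two parameters with means $(1/2,1/4)$ and $(1/2,3/4)$. Add a third control that pays $0$ under the first parameter and $1/8$ under the second, with certainty. This violates Assumption 1, and one deviation now suffices to learn the parameter. Thompson sampling never uses the third control, and the remaining problem violates (iii). Every prior therefore gives unbounded regret at one of the parameters.

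## VII. CONCLUDING REMARKS

We showed that Thompson sampling policies form a complete class for bounded regret: the strict parameters at which any one policy attains average regret $O(T^{-1})$ can all be served by one prior. The comparison does not depend on the size or dimension of the state and parameter spaces, apart from the index $n$ in (3). Lemma 5 and inequality (3) never use the optimality of $\mu_\theta$, so they also apply to target policies chosen by other criteria.

Several questions remain. The bound $\Psi$ is doubly exponential, while Example 13 forces only a single exponential. For uncountable $\mathcal P$, the prior in Theorem 7 comes from a fixed point argument, and the explicit priors of Remark 9 give the conclusion only almost everywhere. The theorem makes no claim at parameters where the given policy has unbounded regret. Finally, Lemma 10 uses the finiteness of $\mathcal U$, so the question of [3] about general control spaces is not settled here.
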